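# Weak Lower Semicontinuity beyond Sequences for Lagrangians of Constant Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral functionals of Balder's existence theory for optimal growth are sequentially lower semicontinuous for the weak topology on locally absolutely continuous curves. We ask when they are lower semicontinuous for that topology itself, on sets of curves whose values stay in a compact set during each bounded time interval. The Lagrangian is taken to be continuous, nonnegative and convex in the velocity, constant along a smooth field $N$ of subspaces of fixed dimension, and superlinear across it. At a curve of finite cost, the property is equivalent to approximate support by prices. If it holds at all curves and some curve has finite cost, then $N$ is involutive. If $N$ has a first integral near every compact set, the lower semicontinuous hull at a curve of finite cost is obtained by convexifying the Lagrangian along the leaves of $N$. In that case parallel flat leaves force a convexity condition in the state, whereas strictly convex leaves impose no condition.

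## 1. Introduction

Weak lower semicontinuity of the functional
$$J(x)=\int_0^\infty L(t,x(t),\dot x(t))\,dt$$
can be understood in two ways.

The first refers to sequences. Here the essential requirement is convexity of $L$ in the velocity [2, 3], and Balder [1, Theorem 2.6] established its sufficiency on an unbounded time domain. His existence theorem and its later extensions, such as [4], need nothing more.

The second refers to the weak topology itself. It asks whether finitely many linear measurements of a plan can certify a nearly sharp lower bound on its cost. Appendix A of [1] ends with the assertion that the weak topology is finer than that of locally uniform convergence, which suggests that the state variable is harmless here too. However, this implication holds only for sequences (see Appendix A below). Which Lagrangians, then, satisfy Balder's theorem when the word "sequentially" is removed?

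The closest results known to us concern weak *continuity* for integrands without a derivative, which must be affine in the state [5, 6]. One might therefore expect that $L$ has to be convex in the state in every direction in which it does not penalize the velocity. This is false. Let $W\ge0$ be continuous on $\mathbb R^2$ and consider
$$J_\kappa(x)=\int_0^\infty e^{-t}\left[(\dot x_2-2\kappa x_1\dot x_1)^2+W(x)\right]dt \tag{1.1}$$
on locally uniformly bounded sets of curves. We shall see that $J_0$ is lower semicontinuous for the weak topology on all such sets if and only if $W$ is convex in $x_1$. For $\kappa\neq0$, on the other hand, $J_\kappa$ has this property for every $W$.

We treat Lagrangians whose unpenalized velocities form a smooth field of subspaces of constant dimension. In a growth model these are the directions in which capital can be reallocated without adjustment cost. Section 2 reduces the question to one about sequences with a different mode of convergence. Section 3 gives an explicit answer when the field has first integrals. Appendix B gives a characterization by prices that needs no integrability.

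## 2. Basic Results

Let $X\subset\mathbb R^m$ be open and connected. Let $\mathscr X$ be the set of locally absolutely continuous curves $x:[0,\infty)\to X$, with the weak topology (Appendix A). Let $N(x)\subset\mathbb R^m$ be linear subspaces of constant dimension $k$, $0\le k\le m$, depending smoothly ($C^\infty$) on $x\in X$. Write $P(x)$ for the orthogonal projection onto $N(x)^\perp$.

Throughout, $L:[0,\infty)\times X\times\mathbb R^m\to[0,\infty)$ is supposed to satisfy
$$L\text{ is continuous, and }L(t,x,\cdot)\text{ is convex}, \tag{2.1}$$
$$L(t,x,v)=L(t,x,P(x)v). \tag{2.2}$$
We also suppose that for all $T,\varepsilon>0$ and every compact $K\subset X$ there is a constant $c$ with
$$|P(x)v|\le c+\varepsilon L(t,x,v)\qquad\text{on }[0,T]\times K\times\mathbb R^m. \tag{2.3}$$
This is a version of the growth condition (3.26) of [1], imposed only across $N$. An example is $e^{-\rho t}(v\cdot A(x)v+W(x))$, where $A$ is smooth, symmetric and positive semidefinite of constant rank, and $W\ge0$ is continuous.

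We write $J_I$ for the cost over an interval $I$, and $J_T=J_{[0,T]}$. A Lipschitz curve $z$ is called *free* if $\dot z\in N(z)$ a.e.

**DEFINITION 2.1.** A set $C\subset\mathscr X$ is *confined* if for each $T$ the values of its members on $[0,T]$ lie in one compact subset of $X$. Put
$$\bar J(x)=\inf_C\ \sup_U\ \inf_{y\in U\cap C}J(y),$$
where $C$ runs over the confined sets containing $x$, and $U$ over the weak neighborhoods of $x$.

Thus $\bar J\le J$. Equality holds at $x$ exactly when the restriction of $J$ to every confined set containing $x$ is lower semicontinuous at $x$ for the weak topology.

**DEFINITION 2.2.** A sequence of absolutely continuous curves $y_n$ *approximates* $x$ on $[0,T]$ if its values lie in one compact subset of $X$, it converges to $x$ weakly\* in $L_\infty([0,T])$, and it converges to $x$ pointwise on a dense subset of $[0,T]$. Let $J_T^*(x)$ be the infimum of $\liminf J_T(y_n)$ over all such sequences.

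Nothing is required of the derivatives $\dot y_n$. Hence $\int b\,\dot y_n$ may be unbounded for a bounded measurable $b$, and the $y_n$ need not approach $x$ weakly. The next lemma will allow us to use the irregularity of $b$ to cancel this error.

Let $b$ be a bounded measurable function on $[0,T]$ whose values are linear maps from $\mathbb R^m$ into a Euclidean space. Fix $t\in(0,T)$ and $p\in X$. A function is *BV near $t$* if on some neighborhood of $t$ it agrees a.e. with a function of bounded variation. A *$\delta$-loop at $(t,p)$* is a free curve $z$ with $|z-p|\le\delta$ that equals $p$ outside a compact subset of $(t-\delta,t+\delta)\setminus\{t\}$. Let $E_\delta$ be the closure of the set of vectors $\int b\dot z$, where $z$ is a $\delta$-loop, and let $E=\bigcap_{\delta>0}E_\delta$.

**LEMMA 2.3.** *If $be$ is not BV near $t$ for some $e\in N(p)$, then $E$ contains a one-dimensional linear subspace.*

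*Proof.* Every $\delta$-loop is constant near $t$, so a sufficiently small second loop can be inserted into it. Hence the closed set $E$ satisfies $E+E\subset E$.

Fix $r>0$ and a small $\delta>0$. Take a smooth free arc $g$ with $g(0)=p$, $g'(0)=e$ and $|g-p|\le\delta$. The vectors $u$ for which $bu$ is BV near $t$ form a subspace not containing $e$. So some chord $u=g(s_1)-p$ lies outside this subspace.

Some component of $bu$ then has infinite variation along the Lebesgue points of $b$ in $(t-\delta,t)$ or in $(t,t+\delta)$. Being bounded, it has infinite negative variation there. We can therefore choose Lebesgue points $\tau_1<\dots<\tau_{2l}$ in that interval such that
$$A=\sum_{i=1}^{l}\bigl(b(\tau_{2i-1})-b(\tau_{2i})\bigr)$$
satisfies $|Au|>r$. By continuity, $|A(g(s)-p)|=r$ for some $s$.

Run quickly along $g$ from $p$ to $g(s)$ at each time $\tau_{2i-1}$, and back at each time $\tau_{2i}$. Since these are Lebesgue points, letting the running times tend to zero gives $A(g(s)-p)\in E_\delta$. Using only $\tau_2,\dots,\tau_{2l-1}$ replaces $A$ by $-A+b(\tau_1)-b(\tau_{2l})$. Thus $E_\delta$ contains a vector of length $r$ and another within $2\delta\|b\|_\infty$ of its negative.

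Letting $\delta\to0$, we find that the closed group $E\cap(-E)$ has elements of every length $r>0$. A closed nondiscrete subgroup of a Euclidean space contains a line. ∎

**THEOREM 2.4.** *For all $x\in\mathscr X$ and $T>0$ we have $J_T^*(x)\le\bar J(x)$. If $J(x)<\infty$, then also*
$$\bar J(x)\le J_T^*(x)+J(x)-J_T(x). \tag{2.4}$$

*Proof.* Let $\gamma>\bar J(x)$. There is a confined set $C$ such that every weak neighborhood of $x$ contains some $y\in C$ with $J(y)<\gamma$. The countably many maps $y\mapsto y(s)$ and $y\mapsto\int_0^sy$, with $s$ rational, are weakly continuous. Hence there is an approximating sequence with $J_T(y_n)<\gamma$. This proves the first assertion.

For (2.4), let $\{y_n\}$ approximate $x$ on $[0,T]$, with values in a compact set $K$, with pointwise convergence on a dense set $D$, and with $J_T(y_n)\to\gamma<\infty$. By (2.3), the functions $w_n=P(y_n)\dot y_n$ are uniformly integrable. Let $K'\subset X$ be a compact neighborhood of $K$.

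Given $b\in L_\infty([0,T];\mathbb R^{d\times m})$ and $\varepsilon>0$, we shall construct $y:[0,T]\to K'$, with the same endpoints as $x$, such that
$$J_T(y)<\gamma+\varepsilon,\qquad |\Phi(y)|<\varepsilon,\qquad\text{where }\Phi(y)=\int_0^Tb\,(\dot y-\dot x). \tag{2.5}$$
When continued by $x$ after time $T$, these curves form a confined set that meets every weak neighborhood of $x$. So (2.4) will follow.

*Step 1: sorting the functionals.* For $t\in(0,T)$, the subspaces
$$\operatorname{span}\bigcup\{N(y_n(s)):n\ge j,\ |s-t|<1/j\}$$
decrease with $j$. They therefore equal a fixed subspace $Z(t)$ for all $j\ge j_t$. Let $\Pi_t$ be the orthogonal projection onto $Z(t)$. For $n\ge j_t$,
$$(I-\Pi_t)\dot y_n=(I-\Pi_t)w_n\quad\text{a.e. within distance }1/j_t\text{ of }t. \tag{2.6}$$

Let $\Xi(t)$ be the subspace of those $\xi\in\mathbb R^d$ for which $\xi\cdot bz$ is BV near $t$ for every $z\in Z(t)$. Let $\Xi$ be the subspace of vectors belonging to $\Xi(t)$ for almost every $t$. Write $Q$ for the orthogonal projection onto $\Xi$.

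Let $G$ be the set of Lebesgue points $t\in(0,T)$ of $b$ at which $x$ is differentiable and $\Xi\subset\Xi(t)$. This set has full measure. Each $t\in G$ lies in an open interval $U_t$ on which (2.6) holds and $Qb\Pi_t$ agrees a.e. with a right-continuous function $\beta_t$ of bounded variation. Since $t$ is a Lebesgue point, the measure $d\beta_t$ has no atom at $t$.

The intersection of the spaces $\Xi(t)$ over $G$ equals $\Xi$, even after finitely many points are removed from $G$. Hence there are pairwise disjoint finite sets $F_1,\dots,F_d\subset G$ with
$$\bigcap_{t\in F_i}\Xi(t)=\Xi,\qquad i=1,\dots,d. \tag{2.7}$$
Put $F=\bigcup_iF_i$.

*Step 2: the curve near $F$.* For $t\in F$ and small $\delta>0$, let $W_t=[t-\delta,t+\delta]\subset U_t$. By uniform integrability we can choose $s\in D\cap U_t$, and then $j\ge j_t$, so that $n\ge j$ and $|s'-t|<1/j$ imply
$$s'\in U_t,\qquad |y_n(s)-x(t)|\le\delta,\qquad \Bigl|\int_s^{s'}|w_n|\Bigr|\le\delta .$$
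Call the corresponding points $p=y_n(s')$ *available at $t$*. Their spaces $N(p)$ span $Z(t)$.

Given an available point $p$, divide $W_t$ into five equal parts. On these, let $y$ successively

1. move linearly from $x(t-\delta)$ to $y_n(s)$;
2. follow the arc of $y_n$ to $p$;
3. rest at $p$;
4. return along the same arc;
5. move linearly to $x(t+\delta)$.

Parametrize the arc proportionally to $\int(|w_n|+\eta(1+|\dot y_n|))$, with $\eta>0$ so small that the total is at most $2\delta$. For small $\delta$, the curve $y$ stays in $K'$ and, by (2.6),
$$|P(y)\dot y|\le M_t,\qquad |(I-\Pi_t)\dot y|\le M_t,\qquad M_t=5(|\dot x(t)|+2).$$
So $J_{W_t}(y)=O(\delta)$, and the same bound holds after a small loop is inserted into the resting period. Integration by parts gives
$$\Bigl|\int_{W_t}Qb\,\dot y\Bigr|\le\|b\|_\infty\bigl(2\delta M_t+|x(t+\delta)-x(t-\delta)|\bigr)+\operatorname{diam}K'\cdot|d\beta_t|(W_t).$$
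The right side tends to zero with $\delta$ and does not depend on $p$. Fix $\delta$ so that the $W_t$ are disjoint, their cost bounds add up to less than $\varepsilon/2$, and their total contribution to $Q\Phi(y)$ has norm less than $\varepsilon/2$.

We now select the resting points, together with subspaces $V_i\subset\mathbb R^d$, starting from $V_0=\{0\}$. Suppose that $V_{i-1}^\perp\not\subset\Xi$, and take $\xi\in V_{i-1}^\perp\setminus\Xi$. By (2.7), $\xi\notin\Xi(t_i)$ for some $t_i\in F_i$. So there are a point $p_i$ available at $t_i$ and a vector $e\in N(p_i)$ such that $\xi\cdot be$ is not BV near $t_i$.

Apply Lemma 2.3 at $(t_i,p_i)$ to $b$ followed by the orthogonal projection onto $V_{i-1}^\perp$. It yields a line $\ell_i\subset V_{i-1}^\perp$, and we set $V_i=V_{i-1}\oplus\ell_i$. After $q\le d$ stages we reach
$$V_q\supset\Xi^\perp. \tag{2.8}$$
At the unused points of $F$, choose any available resting points.

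*Step 3: the curve elsewhere.* Let $\eta>0$. There are finitely many disjoint closed intervals $I$ in the complement of the $W_t$, covering that complement up to measure less than $\eta$, and each contained in some $U_t$ with $t\in G$. Write $\Pi_I$ and $\beta_I$ for the associated objects. Singular measures are carried by null sets. After deleting finitely many intervals of arbitrarily small total length, we may therefore suppose that the singular parts satisfy
$$\sum_I|d^s\beta_I|(I)<\eta .$$

In each $I$ choose differentiability points $\tau<\tau'$ of $x$ near the two ends. Then choose $s,s'\in D$ with $\tau<s<s'<\tau'$. Put $y=y_n$ on $[s,s']$, and interpolate linearly to $x(\tau)$ and $x(\tau')$. At all times not yet considered, put $y=x$.

If $s,s'$ are close to $\tau,\tau'$ and $n$ is large, the interpolating segments lie in $K'$ and have speeds at most $|\dot x(\tau)|+2$ and $|\dot x(\tau')|+2$. Their contributions to the cost and to $\Phi$ can thus be made arbitrarily small. The cost on the set where we put $y=x$ is small with $\eta$, because $J(x)<\infty$.

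On $[s,s']$ we split
$$\int Qb\,(\dot y_n-\dot x)=\int Qb\,(I-\Pi_I)(\dot y_n-\dot x)+\int\beta_I(\dot y_n-\dot x).$$
By (2.6), the functions $(I-\Pi_I)\dot y_n$ are uniformly integrable for large $n$. Convergence on $D$ and the Dunford–Pettis theorem show that they converge weakly in $L_1$ to $(I-\Pi_I)\dot x$. So the first term tends to zero.

Integrate the second term by parts. The boundary terms tend to zero since $s,s'\in D$. The integral against the absolutely continuous part of $d\beta_I$ tends to zero by weak\* convergence. The singular parts contribute at most $\eta\operatorname{diam}K$ in total.

For small $\eta$ and large $n$ we thus obtain a curve with $J_T(y)<\gamma+\varepsilon$ and $|Q\Phi(y)|<\varepsilon$.

*Step 4: correction.* By (2.8), $\operatorname{dist}(\Phi(y),V_q)<\varepsilon$. Modulo $V_{q-1}$, arbitrarily small loops at $(t_q,p_q)$ can change $\Phi$ by a vector arbitrarily close to any prescribed element of $\ell_q$. Inserting a suitable loop gives $\operatorname{dist}(\Phi(y),V_{q-1})<\varepsilon$. Repeat this at $t_{q-1},\dots,t_1$. The cost estimate is preserved, and we arrive at (2.5). ∎

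## 3. Main Semicontinuity Result

Consider the vector fields
$$z\mapsto(I-P(z))(Az+c),\qquad A\in\mathbb R^{m\times m},\quad c\in\mathbb R^m. \tag{3.1}$$
A *slide* is a finite composition $\varphi$ of time-one maps of such fields, wherever it is defined (cf. the orbit construction in [7]). The successive flows trace a free path from $z$ to $\varphi(z)$, which we call the *track* of $z$. The points $\varphi(z)$, with $\varphi$ ranging over all slides, form the *leaf* of $z$. For involutive $N$ this is the usual maximal connected integral manifold.

**DEFINITION 3.1.** The *leafwise convex hull* of $L$ is
$$\bar L(t,x,v)=\inf\Bigl\{\sum_i\lambda_iL\bigl(t,\varphi_i(x),D\varphi_i(x)v_i\bigr):\ \sum_i\lambda_i\varphi_i(x)=x,\ \sum_i\lambda_iv_i=v\Bigr\}.$$
Here the sums are finite, the $\lambda_i$ are positive with sum one, and the $\varphi_i$ are slides.

Clearly $0\le\bar L\le L$. Each set $\{\bar L<c\}$ is a countable union of projections of locally closed subsets of Euclidean spaces. It is therefore $\sigma$-compact, and $\bar L$ is Borel measurable.

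**DEFINITION 3.2.** The field $N$ has *property* (F) if every compact subset of $X$ has an open neighborhood $O\subset X$ carrying a *first integral*, that is, a smooth map $h:O\to\mathbb R^q$ with $\ker Dh=N$.

**THEOREM 3.3.** *Suppose that (2.1)–(2.3) hold, and let $x\in\mathscr X$.*

(a) *If $J(x)<\infty$, then $\bar J(x)\le\int_0^\infty\bar L(t,x,\dot x)\,dt$.*

(b) *If $N$ has property* (F), *then $\bar J(x)\ge\int_0^\infty\bar L(t,x,\dot x)\,dt$.*

*In particular, when* (F) *holds and $J(x)<\infty$, we have $\bar J(x)=J(x)$ if and only if*
$$\bar L(t,x(t),\dot x(t))=L(t,x(t),\dot x(t))\quad\text{for almost every }t. \tag{3.2}$$

*Proof.* (a) Fix $T$ and a compact set $K\subset X$ whose interior contains $x([0,T])$. Define $\bar L_K$ like $\bar L$, but admit only tracks in the interior of $K$. This function is again Borel measurable, and it decreases to $\bar L$ as $K$ exhausts $X$. By (2.4) and dominated convergence, it suffices to prove
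$$J_T^*(x)\le\int_0^T\bar L_K(t,x,\dot x)\,dt. \tag{3.3}$$

Let $t$ be a differentiability point of $x$ and a Lebesgue point of this integrand. Let $(\lambda_i,\varphi_i,v_i)$ be admissible for $\bar L_K(t,x(t),\dot x(t))$, and put
$$r_\delta=\delta^{-1}(x(t+\delta)-x(t))-\dot x(t).$$
Let $z$ start at $x(t)$ and have velocity $v_i+r_\delta$ on consecutive intervals of length $\lambda_i\delta$. Then $z$ ends at $x(t+\delta)$.

On the $i$th interval replace $z$ by $\varphi_i(z)$. For small $\delta$, the resulting jumps, including those at the two ends, can be bridged inside $K$ by following tracks backward and forward. Speed up the pieces $\varphi_i(z)$ by the factor $(1-\delta)^{-1}$, and spend the saved time $\delta^2$ on the bridges. The bridges are free, so they cost $O(\delta^2)$.

This gives $y:[t,t+\delta]\to K$, with the same endpoints as $x$, such that as $\delta\to0$,
$$\frac1\delta J_{[t,t+\delta]}(y)\to\sum_i\lambda_iL\bigl(t,\varphi_i(x(t)),D\varphi_i(x(t))v_i\bigr),\qquad \frac1\delta\int_t^{t+\delta}(y-x)\to0 .$$

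Fix $n$. It follows that almost every $t$ is the left endpoint of arbitrarily short intervals $I$ carrying such a curve with
$$J_I(y)\le\int_I\bar L_K(s,x,\dot x)\,ds+\frac{|I|}n,\qquad\Bigl|\int_I(y-x)\Bigr|\le\frac{|I|}n .$$
By Vitali's covering theorem we can choose finitely many disjoint intervals of this kind in $[0,T]$, each shorter than $1/n$ and avoiding the first $n$ rationals, such that the cost of $x$ on the rest of $[0,T]$ is less than $1/n$. Let $y_n$ be the curve obtained by making the replacements on these intervals.

Then $y_n\to x$ at every rational time, and $\int_0^s(y_n-x)\to0$ uniformly in $s$. So $\{y_n\}$ approximates $x$, and (3.3) follows.

(b) Let $\{y_n\}$ approximate $x$ on $[0,T]$, with $K,D,w_n$ as before and $J_T(y_n)\to\gamma<\infty$. By the first part of Theorem 2.4, it suffices to show that $\int_0^T\bar L(t,x,\dot x)\,dt\le\gamma$.

Take a first integral $h$ on $O\supset K$. The derivatives $Dh(y_n)w_n$ of $h(y_n)$ are uniformly integrable. Hence $h(y_n)\to h(x)$ uniformly, and $Dh(y_n)w_n\to Dh(x)\dot x$ weakly in $L_1$.

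We claim that every cluster point $p$ of $\{y_n(t)\}$ has the form $\varphi(x(t))$, where the slide $\varphi$ has its track in $O$. For $s\in D$, a subsequence of the arcs of $y_n$ between the times $s$ and $t$ converges in the Hausdorff metric to a continuum containing $x(s)$ and $p$. Let $s\to t$ and take a second Hausdorff limit. We get a continuum in $K\cap h^{-1}(h(x(t)))$ that contains $x(t)$ and $p$.

The level set $h^{-1}(h(x(t)))$ is a submanifold with tangent spaces $N$. Slides with tracks in $O$ partition it into equivalence classes. These are relatively open, since the fields (3.1) span $N$. The continuum therefore lies in one class, which proves the claim.

Next we use Mazur's lemma, as in [8]. There are convex combinations of the pairs $(y_j,Dh(y_j)w_j)$, $j\ge n$, that converge a.e. to $(x,Dh(x)\dot x)$. Let $l_n$ be the same combinations of the functions $L(\cdot,y_j,w_j)$, and put $l=\liminf l_n$. Fatou's lemma gives $\int_0^Tl\le\gamma$.

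Fix a time $t$ of convergence with $l(t)<\infty$, and pass to a subsequence along which $l_n(t)\to l(t)$. By Carathéodory's theorem, the combinations at time $t$, including the cost, can be written with a fixed number of terms $(\lambda_i^n,p_i^n,w_i^n)$. Each $(p_i^n,w_i^n)$ equals $(y_j(t),w_j(t))$ for some $j\ge n$. We may suppose that $\lambda_i^n\to\lambda_i$ and $p_i^n\to p_i$.

By (2.3), for every $\varepsilon>0$ there is $c$ with
$$\lambda_i^n|w_i^n|\le c\lambda_i^n+\varepsilon l_n(t).$$
So $\lambda_i^nw_i^n\to0$ if $\lambda_i=0$, and we may suppose that $w_i^n\to w_i$ if $\lambda_i>0$. Summing over the latter indices,
$$\sum\lambda_ip_i=x(t),\qquad \sum\lambda_iDh(p_i)w_i=Dh(x(t))\dot x(t),\qquad \sum\lambda_iL(t,p_i,w_i)\le l(t).$$

By the claim, $p_i=\varphi_i(x(t))$, where $h\circ\varphi_i=h$ near $x(t)$. Put $u_i=D\varphi_i(x(t))^{-1}w_i$. Then $e=\dot x(t)-\sum\lambda_iu_i$ belongs to $N(x(t))$, and $D\varphi_i(x(t))e\in N(p_i)$. Taking $v_i=u_i+e$ in Definition 3.1 and using (2.2), we get $\bar L(t,x(t),\dot x(t))\le l(t)$. ∎

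*Remark 3.4.* Property (F) holds whenever $N$ is constant, in particular for $k=0$ and $k=m$. It also holds for every smooth line field on $X=\mathbb R^2$. Indeed, by Kamke's theorem, a smooth foliation of the plane admits on each bounded open set a smooth function without critical points that is locally constant on the leaves; see [9]. Thus for $X=\mathbb R^m$ with $m\le2$, property (F) is automatic.

If $J\not\equiv+\infty$, then any Lipschitz curve in $X$ on a compact time interval extends to a curve of finite cost, since $X$ is connected. We use this in the next two proofs.

**COROLLARY 3.5.** *If $J\not\equiv+\infty$ and $\bar J=J$, then $N$ is involutive.*

*Proof.* Write $Y_c=(I-P)c$. If $N$ is not involutive, then $[Y_c,Y_{c'}](x_0)\notin N(x_0)$ for some $c,c',x_0$. Let $\psi$ be the flow of $Y_c$ at a sufficiently small positive time. Then
$$u(x)=D\psi(x)^{-1}Y_{c'}(\psi(x))\notin N(x)$$
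for $x$ near $x_0$. Let $e$ be a smooth nonvanishing field in $N$ near $x_0$.

For each such $x$, choose a linear form $\omega$ with $\omega(D\psi(x)u(x))=0$ and $\omega(D\psi(x)e(x))=-1$. The field $z\mapsto\omega(z-\psi(x))Y_{c'}(z)$ has the form (3.1). Its time-one map $\chi$ fixes $\psi(x)$, with derivative $I+Y_{c'}(\psi(x))\otimes\omega$ there. Hence the slide $\varphi=\psi^{-1}\circ\chi\circ\psi$ fixes $x$ and satisfies $D\varphi(x)(u+e)=e$.

For large $s$, conditions (2.2) and (2.3) now give
$$\bar L(t,x,s(u+e))\le L(t,x,0)<L(t,x,s(u+e))$$
for $t\le1$ and $x$ near $x_0$. Extend a short integral curve of $s(u+e)$ to a curve of finite cost. By Theorem 3.3(a), $\bar J<J$ at this curve. ∎

**COROLLARY 3.6.** *Let $X=\mathbb R^{m-k}\times\mathbb R^k$, $x=(p,q)$ and $N=\{0\}\times\mathbb R^k$, so that $L=\Lambda(t,p,q,\dot p)$. Suppose that $J\not\equiv+\infty$. Then $\bar J=J$ if and only if $\Lambda(t,p,\cdot,\cdot)$ is jointly convex for all $t,p$.*

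*Proof.* Slides preserve $p$ and include all translations in $q$. So $\bar L$ is the convex hull of $\Lambda$ in $(q,\dot p)$, and sufficiency follows from Theorem 3.3(b). A strict violation of convexity persists under small translations of all arguments. It therefore violates (3.2) along a short affine arc, and Theorem 3.3(a) applies. ∎

**COROLLARY 3.7.** *Suppose that $N$ has property* (F). *Then $\bar J=J$ for every Lagrangian satisfying (2.1)–(2.3) if and only if no point of a leaf is a convex combination of other points of that leaf.*

*Proof.* Suppose that the leaves have this property. Then $\varphi_i(x)=x$ for all $i$ in Definition 3.1. A first integral defined near the tracks shows that $D\varphi_i(x)v_i-v_i\in N(x)$. So (2.1) and (2.2) give $\bar L=L$.

Conversely, let $x_0$ be a convex combination of points $x_i\neq x_0$ of its leaf. Choose a continuous $W\ge0$ with $W(x_0)=1$ and $W(x_i)=0$. For $L=e^{-t}(|P(x)v|^2+W(x))$, condition (3.2) fails along the constant curve $x_0$. ∎

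These corollaries prove the assertions about (1.1). Its leaves are the curves $x_2-\kappa x_1^2=\text{const}$, which are lines for $\kappa=0$ and parabolas otherwise.

*Remark 3.8.* Confinement is sometimes automatic. Take $X=\mathbb R^m\setminus\{0\}$ with $m\ge2$, and
$$L=e^{-t}\bigl((x\cdot v)^2/|x|^4+W(x)\bigr),$$
where $W\ge0$ is continuous. Bounds on $J(x)$ and $\bigl|\log|x(0)|\bigr|$ give locally uniform bounds on $\bigl|\log|x(t)|\bigr|$. The leaves are spheres. By Corollary 3.7, $J$ is lower semicontinuous for the weak topology on all of $\mathscr X$, whatever $W$ may be.

We now compare these results with earlier work. For $X=\mathbb R^m$, every Lagrangian considered here satisfies the hypotheses of [1, Theorem 2.6]. The sequential theory therefore detects neither involutivity nor the shape of the leaves. As in [1, Remark 3.5], our condition (3.2) is imposed only along the limit curve.

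Hencl, Kolář and Pangrác [5] proved that $\int g(t,x)\,dt$ is weakly continuous on $W_0^{1,p}(0,1)$ only if the continuous integrand $g$ is affine in $x$; several independent variables are treated in [6]. The case $k=m$ of Corollary 3.6 is the one-sided counterpart of [5]. The geometric conditions appear only for $0<k<m$.

Serrin's theorem [10], its extensions [11] and the vector-valued counterexamples [12, 13] concern strong $L_1$ convergence. That convergence excludes the oscillations of the state that produce $\bar L$. Rapid motion in unpenalized directions is a familiar device in singular control [14]. Here it is also used, through Lemma 2.3, to match arbitrary bounded measurable functionals of the derivative.

Two examples show that property (F) and confinement cannot simply be omitted.

**EXAMPLE 3.9.** Let $X=(\mathbb C\setminus\{0\})^2$. Let $N$ be tangent to the flow $R_\tau z=(e^{i\tau}z_1,e^{i\sqrt2\tau}z_2)$, and let $L=e^{-t}|P(z)v|^2$.

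The leaves lie in spheres, so Definition 3.1 involves only slides that fix the base point. Such a slide has the form $z\mapsto R_{\tau(z)}z$, with $\tau=0$ at the base point. Its derivative there is the identity modulo $N$. Hence $\bar L=L$.

However, the leaf of $(1,1)$ is dense in the torus $|z_1|=|z_2|=1$. So $x(t)=(e^{it},1)$ is an a.e. limit on $[0,1]$ of free curves in this torus. Thus $J_1^*(x)=0<J_1(x)$, and (2.4) gives $\bar J(x)<J(x)$.

**EXAMPLE 3.10.** Let $X=\mathbb R^2$ and $L=e^{-t}(v_1^2+(1-x_1x_2)^2)$. Corollary 3.6 gives $\bar J=J$. Nevertheless, $J$ is not lower semicontinuous at $0$ on all of $\mathscr X$.

We borrow the Borsuk–Ulam argument of [15]. Take a Lipschitz function $\theta:[0,1]\to[0,1]$ vanishing at both ends, and let $\eta>0$. For $s$ in the unit sphere $S^d$, divide $[0,1]$ into consecutive intervals $[\alpha_i,\alpha_i+s_i^2]$. On each nondegenerate interval put
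$$y^s(t)=\theta\Bigl(\frac{t-\alpha_i}{s_i^2}\Bigr)\Bigl(\eta s_i,\ \frac{s_i}{\eta\max(s_i^2,\eta)}\Bigr),$$
and let $y^s=0$ after time $1$.

The map $s\mapsto\dot y^s\in L_1$ is odd and continuous. So any $d$ given weakly continuous linear functionals vanish simultaneously at some $y^s$. Moreover,
$$J_1(y^s)\le(d+1)\Bigl(\eta+\eta^2\int_0^1\dot\theta^2\Bigr)+\int_0^1(1-\theta^2)^2,$$
which can be made arbitrarily small. The weak lower limit of $J$ at $0$ is therefore at most $e^{-1}$, whereas $J(0)=1$.

## 4. Conclusion

For Lagrangians satisfying (2.1)–(2.3), passing from weakly convergent sequences to the weak topology on confined sets introduces two obstructions: failure of the unpenalized directions to be involutive, and failure of Jensen's inequality along their leaves. Under property (F), the hull $\bar L$ measures the loss exactly at every curve of finite cost. Without (F), Theorem 2.4 and the theorem of Appendix B still give necessary and sufficient conditions at such curves.

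We have not treated fields $N$ of varying dimension, or Lagrangians that take the value $+\infty$ or are merely measurable in time.

## Appendix A

Following [1], the weak topology on the locally absolutely continuous curves in $\mathbb R^m$ is the coarsest topology that makes all the functionals
$$x\mapsto a\cdot x(0)+\int_0^Tb\cdot\dot x,\qquad a\in\mathbb R^m,\quad T>0,\quad b\in L_\infty^m,$$
continuous. The maps $x\mapsto x(s)$ are weakly continuous. Integration by parts shows that the same is true of $x\mapsto\int_0^Ta(t)\cdot x(t)\,dt$ for integrable $a$.

A weakly convergent sequence has locally uniformly integrable derivatives, so it converges locally uniformly. This is all that the existence proof in [1] requires.

The corresponding statement for the topologies is false. Every weak neighborhood of $0$ contains a subspace of finite codimension. It therefore contains all multiples of some nonzero curve supported in $[0,1]$, and is not uniformly bounded on that interval.

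## Appendix B

We show that lower semicontinuity at a plan has an economic meaning. Once capital earns suitable rental prices, the plan is nearly optimal among the plans that stay close to it at finitely many dates. Property (F) is not assumed.

**THEOREM.** *Suppose that (2.1)–(2.3) hold and that $J(x)<\infty$. Then $\bar J(x)=J(x)$ if and only if the following is true. For all $T,\varepsilon>0$ and every compact $K\subset X$, there are a finite set $\pi\subset[0,T]$, a number $\delta>0$ and a step function $a:[0,T]\to\mathbb R^m$ such that*
$$J_T(y)-\int_0^Ta\cdot y\ \ge\ J_T(x)-\int_0^Ta\cdot x-\varepsilon \tag{B.1}$$
*for every absolutely continuous $y:[0,T]\to K$ with $|y-x|\le\delta$ on $\pi$.*

*Proof.* The conditions $|y-x|<\delta$ on $\pi$ and $|\int_0^Ta\cdot(y-x)|<\varepsilon$ define a weak neighborhood of $x$. For its members with $y([0,T])\subset K$, inequality (B.1) gives $J(y)\ge J_T(x)-2\varepsilon$. This proves sufficiency.

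For necessity we use the convexifying effect of many small independent choices (cf. [16]). Suppose that the condition fails for some $T,\varepsilon,K$. We may enlarge $K$ so that it contains $x([0,T])$. Let $K'\subset X$ be a compact neighborhood of $K$, and let $\{d_j\}$ be a dense sequence of distinct differentiability points of $x$ in $(0,T)$.

Fix $n$. Remove from $[0,T]$ the disjoint gaps $(d_j-\delta,d_j+\delta)$, $j\le n$, and call the remaining intervals $I_0,\dots,I_n$. Let $\mathscr Y_i$ be the set of absolutely continuous curves $I_i\to K$ that lie within $\delta$ of $x$ at both endpoints.

Any choice of curves $y^i\in\mathscr Y_i$ can be joined linearly across the gaps. For small $\delta$, the speed in the $j$th gap is at most $|\dot x(d_j)|+2$. Choose $\delta$ so small that the joining segments lie in $K'$, stay within $1/n$ of $x$, and cost at most $1/n$ in total.

Put
$$\gamma_i=\sup_{a\in\mathbb R^m}\ \inf_{y\in\mathscr Y_i}\Bigl[J_{I_i}(y)-a\cdot\int_{I_i}(y-x)\Bigr].$$
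Then $0\le\gamma_i\le J_{I_i}(x)$. If $\sum_i\gamma_i>J_T(x)-\varepsilon$, then (B.1) would hold with $\pi$ the set of endpoints of the $I_i$, with nearly maximizing prices on the $I_i$, and with $a=0$ on the gaps. Hence $\sum_i\gamma_i\le J_T(x)-\varepsilon$.

By the separation theorem, $(0,\gamma_i)$ lies in the closed convex hull of
$$\Bigl\{\Bigl(\int_{I_i}(y-x),\,c\Bigr):\ y\in\mathscr Y_i,\ c\ge J_{I_i}(y)\Bigr\}.$$
So there are independent random curves $y^i\in\mathscr Y_i$, each taking finitely many values, such that
$$\mathbb E\,J_{I_i}(y^i)\le\gamma_i+n^{-2},\qquad\Bigl|\mathbb E\int_{I_i}(y^i-x)\Bigr|\le n^{-2}.$$

Join them into a random curve $y$, and put $Y(t)=\int_0^t(y-x)$. The largest length $\mu_n$ of the $I_i$ tends to zero as $n\to\infty$. The variances of the integrals $\int_{I_i}(y^i-x)$ add up to at most $T\mu_n(\operatorname{diam}K)^2$. An incomplete interval contributes at most $\mu_n\operatorname{diam}K$ to $Y(t)$, and the gaps contribute at most $T/n$. Consequently $\mathbb E\int_0^T|Y|\le\rho_n^2$ for some positive numbers $\rho_n\to0$.

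Some realization $y_n$, with corresponding primitive $Y_n$, therefore satisfies
$$J_T(y_n)+\rho_n^{-1}\int_0^T|Y_n|\le J_T(x)-\varepsilon+o(1).$$
Thus $Y_n\to0$ in $L_1$, and since the $y_n$ are uniformly bounded, they converge weakly\* to $x$. They also converge to $x$ at every $d_j$. So $J_T^*(x)\le J_T(x)-\varepsilon$, and (2.4) gives $\bar J(x)\le J(x)-\varepsilon$. ∎
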